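# Exact Minimax Risk for Weighted Score Matching: Pairwise Densities with Polynomially Decaying Taylor Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax risk of density estimation in a pairwise log-density model on $[-1,1]^p$, with $p\ge2$ fixed. The Taylor coefficients of the main effects and interactions are bounded by $Br^{-\nu_1}$ and $B(rs)^{-\nu_2}$, where $\nu_\star=\min(\nu_1,\nu_2)>1$. Under stronger conditions on $\nu_\star$, Fan, Feng, Leng and Wu (2026) obtained the rate $n^{-(\nu_\star-2)/\nu_\star}$ for this class. When interactions are allowed on a nonempty set $E$ of pairs, we prove that the minimax Kullback–Leibler risk is asymptotic to

$$\frac{|E|}{12\pi^4(2\nu_2-1)^2}\,\frac{\log^4n}{n}.$$

We also find the exact constants for squared Hellinger loss and weighted Fisher divergence. One weighted score-matching estimator attains all three, given only a lower bound greater than one on $\nu_\star$. For $\nu_\star>3$, the best Fisher rate of the original monomial-sieve estimator, over its stated range of truncation levels, is $n^{-(2\nu_\star-1)/(2\nu_\star+1)}$. Finally, uniformly consistent graph recovery is possible exactly when the minimum $L_2$ edge strength is of larger order than $\log n/\sqrt n$.

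## 1 Introduction

Pairwise log-density models describe nonlinear dependence among bounded variables, and their nonzero interactions form a conditional-independence graph. Score matching fits such models without a normalizing constant (Hyvärinen, 2005). On a bounded domain, the criterion includes a weight that vanishes at the boundary (Liu et al., 2022; Yu et al., 2022).

Fan et al. (2026) analyze this method when the components have polynomially decaying coefficients in a trigonometric or monomial basis. For both bases they obtain the weighted Fisher rate $n^{-(\nu_\star-2)/\nu_\star}$ when $\nu_\star>3$. They transfer it to Kullback–Leibler (KL) and Hellinger loss, requiring $\nu_\star\ge4$ for monomials. They give no minimax lower bound, and they leave adaptive sieve selection open.

We determine how far the monomial result can be improved. Functions in this class are analytic inside the interval, but may have singularities such as $(1-x)^{\nu_2-1}$ at its endpoints. These singularities limit polynomial approximation, although they occupy few statistical degrees of freedom. After the substitution $x=\tanh(t/2)$, an oscillation at position $t$ and large frequency $\omega$ can have amplitude about
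$$\exp\{-(\nu_2-\tfrac12)|t|-\pi\omega/2\}.$$
Counting the products of two such oscillations that exceed the noise level gives the minimax risk.

Several lines of earlier work are relevant. Exact minimax constants are known for functions analytic in a strip (Golubev et al., 1996; Schipper, 1996), but those classes exclude endpoint singularities. Root-exponential approximation in the presence of such singularities, and the substitution above, are classical (Burchard and Höllig, 1985; Stenger, 1993). The closest analytic result is the eigenvalue formula of Laptev (1974), following Widom (1964), for kernels $(xy)^a/(x+y)^b$. Related entropy and small-ball results appear in Gao et al. (2010), Karol' and Nazarov (2010), and Aurzada et al. (2013). Our dimension count agrees with Laptev's formula, applied at both endpoints and tensorized. Those papers do not treat statistical risk, and our proofs do not use their theorems.

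It is also not evident that score matching can attain a minimax constant. Koehler et al. (2023) show that it can be much less efficient than likelihood in a fixed exponential family. We show that, in the present class, the excess variance is asymptotically negligible.

**Contributions.** All results hold at fixed dimension.

First, for $\nu_\star>1$, we prove lower bounds with exact constants for KL, Hellinger and weighted Fisher loss.

Second, we attain these bounds by weighted score matching on a local cosine sieve. The estimator adapts to $E$, $B$ and both exponents, given a lower bound on the exponents that exceeds one.

Third, we find the exact Fisher rate of the original estimator under its original assumptions, and the sharp order of edge strength needed for graph recovery.

Section 2 defines the model and estimator. Section 3 states the results, and Section 4 concludes. Proofs are in the appendices.

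## 2 Weighted score matching on a local cosine sieve: model and estimation

### 2.1 Pairwise model and losses

Let $\mu$ denote uniform probability on $[-1,1]^p$, or on one coordinate. Densities are taken with respect to $\mu$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu)$, and $|\cdot|$ for Euclidean norm.

Put $L_r(x)=x^r-\int x^r\,d\mu$. Fix $p\ge2$, $B>0$, $\nu_1,\nu_2>1$, and a nonempty set $E$ of pairs. The class $\mathcal P$ consists of the densities $p_0\propto e^{\eta_0}$ with
$$\eta_0(x)=\sum_i f_i(x_i)+\sum_{ij\in E}f_{ij}(x_i,x_j),$$
where
$$f_i=\sum_{r\ge1}\beta_{ir}L_r,\quad |\beta_{ir}|\le Br^{-\nu_1},\qquad f_{ij}=\sum_{r,s\ge1}\gamma_{ijrs}L_r\otimes L_s,\quad|\gamma_{ijrs}|\le B(rs)^{-\nu_2}. \tag{1}$$

We observe $n$ independent draws from $p_0$, with empirical measure $P_n$. The losses are $\mathrm{KL}(p_0\|q)$, $H^2(p_0,q)=\|\sqrt{p_0}-\sqrt q\|^2$, and
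$$J_g(p_0\|q)=\mathbb E_0\sum_i g(X_i)\{\partial_i\log(p_0/q)(X)\}^2,\qquad g(x)=(1-|x|)^2.$$

For complete $E$, this is the monomial setting of Fan et al. (2026, Theorem 1), rescaled from $[-\pi,\pi]$. Returning to their interval divides $J_g$ by $\pi^2$ and leaves the other losses unchanged.

### 2.2 Sieve construction

Set $x=\tanh(t/2)$. Then $d\mu=w(t)\,dt$, where $w(t)=\{2\cosh(t/2)\}^{-2}$. Define
$$D=\frac d{dt}=\frac{1-x^2}{2}\frac d{dx},\qquad \mathcal Av=-w^{-1}D(wDv).$$
In several variables, $D$ is the gradient in the $t$ coordinates and $\mathcal A$ is the sum of the coordinatewise operators. Put
$$T=\tfrac12\log n,\qquad \ell=T^{3/4},\qquad T_\pm=T\pm T^{7/8}.$$

Choose a smooth function $\vartheta$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, with
$$\vartheta(s)^2+\vartheta(-s)^2=1,\qquad \|\vartheta^{(q)}\|_\infty\le C^qq^{4q/3}.$$
Such a function exists (Israel, 2015, Proposition 1). Let $b(s)=\vartheta(2s)\vartheta(2-2s)$ and $b_j(t)=b(t/\ell-j)$.

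For $k=(j,m)\in\mathbb Z\times\mathbb Z_{\ge0}$, define
$$t_k=j\ell,\qquad \omega_k=\frac{\pi(m+1/2)}{\ell},\qquad \lambda_k=\omega_k^2+\frac14,$$
$$\chi_k(t)=\sqrt{2/\ell}\;b_j(t)\cos\{\omega_k(t-t_k)\}.$$
By the theorem of Coifman and Meyer (1991), the $\chi_k$ form an orthonormal basis of $L_2(\mathbb R)$. Let $\phi_k$ be the $\mu$-centered function satisfying
$$D\phi_k=\lambda_k^{1/2}w^{-1/2}\chi_k. \tag{2}$$
It is smooth in $x$ and constant near each endpoint.

A *feature* $\Phi_\alpha$ is either $\phi_k(x_i)$, with $\lambda_\alpha=\lambda_k$, or $\phi_k(x_i)\phi_{k'}(x_j)$, with $\lambda_\alpha=\lambda_k+\lambda_{k'}$.

Fix $\nu_0\in(1,2]$ with $\nu_0\le\nu_\star$. Under the assumptions of Fan et al., one may take $\nu_0=2$. For $\nu\ge\nu_0$, set
$$\sigma_\nu(k)=\frac\pi2\omega_k+\begin{cases}(\nu-\frac12)|t_k|,&\omega_k>\ell,\\(\nu_0-\frac12)|t_k|,&\omega_k\le\ell.\end{cases}$$
Let $\mathcal M$ index the main-effect features with $\sigma_{\nu_0}(k)\le T_+$. Let $\mathcal J_{ij}(\nu)$ index the features of pair $ij$ with
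$$\sigma_\nu(k)+\sigma_\nu(k')\le T_+.$$
These sets decrease in $\nu$, and we put $\mathcal J_{ij}(\infty)=\varnothing$. The largest sieve is $\mathcal I=\mathcal M\cup\bigcup_{i<j}\mathcal J_{ij}(\nu_0)$. Write $\Phi=(\Phi_\alpha)_{\alpha\in\mathcal I}$ and $\Lambda=\operatorname{diag}(\lambda_\alpha)$.

### 2.3 Fitting and sieve selection

We minimize $P_n\{\frac12|D\eta|^2-\mathcal A\eta\}$, the weighted score-matching criterion with weight $(1-x^2)^2/4$. Let $\widehat\Gamma_{\alpha\beta}=P_n(D\Phi_\alpha\cdot D\Phi_\beta)$. The fit on $\mathcal J\subseteq\mathcal I$ is
$$\hat\theta^{\mathcal J}=\widehat\Gamma_{\mathcal J}^{-1}P_n\mathcal A\Phi_{\mathcal J},$$
with value zero if the matrix is singular. Subscripts select subvectors and principal submatrices, and vectors are padded with zeros where needed.

To select the sieve, fit $\mathcal I$ separately on the two halves of the sample, obtaining $\hat\theta^{(1)}$ and $\hat\theta^{(2)}$. Define
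$$W(\mathcal K)=\sum_{\alpha\in\mathcal K}\hat\theta^{(1)}_\alpha\hat\theta^{(2)}_\alpha .$$
In the spirit of Lepski (1990), let $\hat\nu_{ij}$ be the largest point of the grid $\{\nu_0+m/\log T:m\in\mathbb Z,\ 0\le m\le\log^2T\}\cup\{\infty\}$ for which
$$W\{\mathcal J_{ij}(\nu_0)\setminus\mathcal J_{ij}(\nu)\}\le T^3/n. \tag{3}$$
The point $\nu_0$ always qualifies.

Refit $\widehat{\mathcal J}=\mathcal M\cup\bigcup_{i<j}\mathcal J_{ij}(\hat\nu_{ij})$ on the full sample, and set $\hat\eta=\Phi^\top\hat\theta^{\widehat{\mathcal J}}$. Replace $\hat\eta$ by zero if $\|\hat\eta\|_\infty>T$. The density estimator is $\hat p=e^{\hat\eta}/\int e^{\hat\eta}d\mu$.

## 3 Theoretical results

### 3.1 Density estimation

Define
$$N_n=\frac{|E|\log^4n}{6\pi^4(2\nu_2-1)^2},\qquad S_n=\frac{|E|\log^6n}{45\pi^6(2\nu_2-1)^2}.$$

**Theorem 1 (Minimax lower bounds).** *Fix $p\ge2$, $B>0$, $\nu_1,\nu_2>1$, and $E\ne\varnothing$. With infima over all density estimators,*
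$$\inf_{\tilde p}\sup_{\mathcal P}\mathbb E\,\mathrm{KL}(p_0\|\tilde p)\ge(1-o(1))\frac{N_n}{2n},$$
$$\inf_{\tilde p}\sup_{\mathcal P}\mathbb E H^2(p_0,\tilde p)\ge(1-o(1))\frac{N_n}{4n},$$
$$\inf_{\tilde p}\sup_{\mathcal P}\mathbb E J_g(p_0\|\tilde p)\ge(1-o(1))\frac{S_n}{n}.$$

**Theorem 2 (Adaptive attainment by score matching).** *Under the same conditions, fix $1<\nu_0\le\min(2,\nu_\star)$. The maximal risks of $\hat p$ over $\mathcal P$, for these three losses, are asymptotic to $N_n/(2n)$, $N_n/(4n)$ and $S_n/n$, respectively.*

Thus each bound in Theorem 1 is an asymptotic equality. Neither $B$ nor the main-effect exponent enters the leading term.

The following comparison explains why score matching attains the constants. Put
$$\Gamma=\mathbb E_0\widehat\Gamma,\qquad M=\operatorname{Cov}_0(\Phi),\qquad \zeta_\alpha=\mathcal A\Phi_\alpha-D\Phi_\alpha\cdot D\eta_0.$$
The sandwich covariance on $\mathcal J$ is $\Sigma^{\mathcal J}=\Gamma_{\mathcal J}^{-1}\operatorname{Cov}_0(\zeta_{\mathcal J})\Gamma_{\mathcal J}^{-1}$.

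**Proposition 1 (Excess covariance over likelihood).** *Under the conditions of Theorem 2, for large $n$ and uniformly over $p_0\in\mathcal P$ and $\mathcal J\subseteq\mathcal I$,*
$$M_{\mathcal J}^{-1}\preceq\Sigma^{\mathcal J}\preceq M_{\mathcal J}^{-1}+C\Lambda_{\mathcal J}^{-1}.$$

The left side is the inverse Fisher information. The constant $C$ can be large, but $\lambda_\alpha$ diverges for all but a vanishing fraction of $\mathcal I$.

**Remark 1 (The trigonometric class).** With the trigonometric basis in (1), the minimax KL and Hellinger risks are at least $cn^{-1+1/(2\nu_2)}\log n$. This is a standard hyperrectangle bound, verified in Appendix C. The two classes that share one upper bound in Fan et al. therefore differ in difficulty by a power of $n$.

### 3.2 The limit of the monomial sieve

Let $\hat p_d$ be the estimator of Fan et al. It minimizes the unpenalized score-matching criterion with weight $g$ over the span $V_d$ of all $L_r(x_i)$ and $L_r(x_i)L_s(x_j)$ with $r,s\le d$. It is uniform if the empirical Gram matrix is singular.

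**Theorem 3 (Exact rate of the original estimator).** *Let $E$ be complete and $\nu_\star>3$. Suppose $d=d_n\ge1$ and $d^4\log(ed)=o(n)$. Put*
$$a_n=d^4/n+d^{2-4\nu_\star}.$$
*Then $J_g(p_0\|\hat p_d)=O_p(a_n)$ uniformly over $\mathcal P$. Conversely, for some $c>0$ and all large $n$,*
$$\sup_{\mathcal P}\mathbb P\{J_g(p_0\|\hat p_d)\ge ca_n\}\ge c.$$

The best choice is $d\asymp n^{1/(4\nu_\star+2)}$, which gives $n^{-(2\nu_\star-1)/(2\nu_\star+1)}$. For example, at $\nu_\star=4$ the earlier Fisher bound is $n^{-1/2}$. Retuning the same estimator gives $n^{-7/9}$, whereas the minimax order is $\log^6n/n$.

### 3.3 Edge recovery

The conditional-independence graph has edge set $E_0=\{ij:f_{ij}\ne0\}$ (Fan et al., 2026, Proposition 1). Take $E$ complete, and let $\mathcal P_\rho\subset\mathcal P$ consist of the densities with $\|f_{ij}\|\ge\rho$ for all $ij\in E_0$.

**Theorem 4 (Sharp order of edge strength).** *Fix $p\ge2$, $B>0$ and $\nu_1,\nu_2>1$, and let $\rho_n>0$. Then*
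$$\inf_{\widehat E}\sup_{\mathcal P_{\rho_n}}\mathbb P(\widehat E\ne E_0)\to0\quad\Longleftrightarrow\quad\frac{\sqrt n\,\rho_n}{\log n}\to\infty.$$
*In that case, $\widehat E=\{ij:W(\mathcal J_{ij}(\nu_0))>\rho_n^2/4\}$ is uniformly consistent.*

No irrepresentability condition is needed. Strength is measured here by the norm of the interaction function, rather than by its monomial coefficients.

## 4 Conclusion

At fixed dimension, the density rates for the monomial class can be improved to the constants in Theorem 1 and no further. Weighted score matching attains these constants adaptively. Under the assumptions of Theorem 3, the original estimator loses a power of $n$ in Fisher risk.

These are first-order statements. The relative errors in our proofs decrease only as powers of $1/\log n$, or more slowly for adaptation, so we make no claim about moderate sample sizes. Growing dimension, which Fan et al. allow for penalized graph recovery, is not treated here.

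## Appendix A. Notation and preliminary identities

Throughout, $n$ is sufficiently large. Constants may depend on $p,B,\nu_0,\nu_1,\nu_2$ and $\vartheta$, and all bounds are uniform over $\mathcal P$. Write $\|\cdot\|_{\mathbb R}$ for the norm of $L_2(\mathbb R)$.

Since $|L_r|\le2$ and $|DL_r|\le1$,
$$c\le p_0\le C,\qquad |\eta_0|+|D\eta_0|\le C. \tag{A.1}$$
Also,
$$g(x)(\partial_xv)^2=\kappa(t)(Dv)^2,\qquad \kappa(t)=(1+e^{-|t|})^2\in[1,4]. \tag{A.2}$$

Let $v$ be a centered univariate function with $Dv$ integrable, and suppose $u=w^{1/2}Dv\in L_2(\mathbb R)$. If $F$ is the logistic distribution function, then $w=F(1-F)$, and Hoeffding's covariance formula gives
$$\|v\|^2=\iint\{F(s\wedge t)-F(s)F(t)\}Dv(s)Dv(t)\,ds\,dt=\iint e^{-|s-t|/2}u(s)u(t)\,ds\,dt.$$
The last kernel has Fourier transform $(\xi^2+1/4)^{-1}$. Consequently,
$$u=Du_1+u_2\ \Longrightarrow\ \|v\|\le\|u_1\|_{\mathbb R}+2\|u_2\|_{\mathbb R}. \tag{A.3}$$
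In particular, $\|v\|\le2\|Dv\|$.

The function $h=w^{-1/2}$ satisfies $D^2h=h/4$, and $\mathcal Av=uDh-hDu$. Thus, for smooth $v$,
$$w^{1/2}D\mathcal Av=(\tfrac14-D^2)u. \tag{A.4}$$

**Lemma A.1 (Approximate eigenfunctions).** *Uniformly in $c\in\mathbb R^{\mathcal I}$,*
$$\|c^\top\Phi\|^2=\{1+O(\ell^{-1})\}|c|^2,\qquad \|D(c^\top\Phi)\|^2=\{1+O(\ell^{-1})\}c^\top\Lambda c,$$
$$\|c^\top(\mathcal A\Phi-\Lambda\Phi)\|^2\le C\ell^{-2}c^\top\Lambda c.$$

*Proof.* First consider a finite univariate sum $v=\sum c_k\phi_k$. By (2), $\langle D\phi_k,D\phi_{k'}\rangle=\lambda_k1\{k=k'\}$.

Write $w^{1/2}Dv=\sum_jb_jG_j$, where $G_j$ is the cosine sum in window $j$. The normalized cosines are orthonormal on $[j\ell,(j+1)\ell]$, and $G_j^2$ is symmetric about both endpoints. Hence
$$\sum_j\int_{\operatorname{supp}b_j}G_j^2\le2\sum_k\lambda_kc_k^2.$$
The function $R=\mathcal Av-\sum\lambda_kc_k\phi_k$ is centered. By (A.4),
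$$w^{1/2}DR=-2D\Big(\sum_jb_j'G_j\Big)+\sum_jb_j''G_j.$$
At most two windows are nonzero at any point, so (A.3) yields $\|R\|^2\le C\ell^{-2}\sum\lambda_kc_k^2$.

Apply this bound to $v_1=\sum\lambda_k^{-1}c_k\phi_k$. It gives $\|\mathcal Av_1-v\|\le C|c|/\ell$, while $\langle\mathcal Av_1,v\rangle=\langle Dv_1,Dv\rangle=|c|^2$. Therefore
$$\big|\|v\|^2-|c|^2\big|\le C|c|\|v\|/\ell.$$
This proves the univariate assertions. Tensor products give them for each pair. Centering makes distinct main-effect and interaction components orthogonal, and likewise their gradients. ∎

Put $\delta=1-(2\nu_0-1)^{-1}>0$, so that $|t_k|/2\le(1-\delta)\sigma_\nu(k)$. From (2) and $\|\phi_k\|_\infty\le\int|D\phi_k|\,dt$,
$$\|\phi_k\|_\infty+\|D\phi_k\|_\infty+\lambda_k^{-1/2}\|\mathcal A\phi_k\|_\infty\le\lambda_k^{1/2}e^{|t_k|/2+C\ell}. \tag{A.5}$$
For $\alpha\in\mathcal I$, we have $\lambda_\alpha\le CT^2$ and hence
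$$\|\Phi_\alpha\|_\infty+\|D\Phi_\alpha\|_\infty+\|\mathcal A\Phi_\alpha\|_\infty\le n^{(1-\delta)/2+o(1)}. \tag{A.6}$$

**Lemma A.2 (Counting features).** *Uniformly for $\nu$ in compact subsets of $[\nu_0,\infty)$,*
$$|\mathcal J_{ij}(\nu)|\sim\frac{\log^4n}{6\pi^4(2\nu-1)^2},\qquad \sum_{\alpha\in\mathcal J_{ij}(\nu)}\lambda_\alpha\sim\frac{\log^6n}{45\pi^6(2\nu-1)^2}.$$
*These relations persist if $T_+$ is replaced by $T_-$ and both frequencies must exceed $\ell$. Moreover, $|\mathcal M|=O(T^2)$ and $\sum_{\mathcal I}\lambda_\alpha^{-1}=o(T^4)$.*

*Proof.* The points $(t_k,\omega_k)$ form a lattice with cell area $\pi$ and cell diameter $o(T)$. There are therefore $O(T^2)$ main-effect features, and $O(T^3\ell)$ interaction features with a frequency at most $\ell$. All other features have $\lambda_\alpha\ge\ell^2$. This proves the last assertion.

In the variables $u=(\nu-\frac12)|t|$ and $v=\pi\omega/2$, the lattice has density $c_\nu=8/\{\pi^2(2\nu-1)\}$ on the positive quadrant. The simplex $u+v+u'+v'\le T$ has volume $T^4/24$, and the integral of $v^2$ over it is $T^6/360$. Riemann sums give $c_\nu^2T^4/24$ for the count and $c_\nu^2T^6/(45\pi^2)$ for the sum. ∎

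## Appendix B. Approximation and embedding

### B.1 Coefficient decay

Put
$$a_{rk}=\lambda_k^{-1/2}\int w^{1/2}(DL_r)\chi_k\,dt,\qquad \varrho_k=(1+|t_k|)^{-2}(1+\omega_k)^{-2}.$$
Note that $\sum_k\varrho_k\le C\ell$. Completeness of the $\chi_k$ and (A.3) give $L_r=\sum_ka_{rk}\phi_k$ in $L_2(\mu)$.

**Lemma B.1 (Coefficient envelope).** *For fixed $\nu\ge\nu_0$ and every $k$,*
$$\lambda_k^{1/2}\sum_{r\ge1}r^{-\nu}|a_{rk}|\le e^{C\ell}\varrho_k\exp\big[-\min\{\sigma_\nu(k),\,2T+|t_k|/2\}\big].$$

*Proof.* By choosing signs, it suffices to bound $\int w^{1/2}(Df)\chi_k\,dt$ for $f(z)=\sum\beta_rz^r$ with real $|\beta_r|\le r^{-\nu}$.

*Step 1: a local Fourier bound.* Let $1\le y\le T^{1/3}$. Suppose $u$ is real on the real axis, and is holomorphic and bounded by $U$ on the rectangle
$$|\operatorname{Re}t-t_k|\le2\ell,\qquad 0\le\operatorname{Im}t\le y.$$
We claim that
$$\Big|\int u\chi_k\,dt\Big|\le e^\ell U\{e^{-y\omega_k}+e^{-2T}(1+\omega_k)^{-2}\}. \tag{B.1}$$

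Use the standard almost-analytic extension of the window, with $m=\lceil T\rceil$:
$$b^\sharp(s+i\tau)=\sum_{q=0}^m b_j^{(q)}(s)\frac{(i\tau)^q}{q!}.$$
For $q\le m+1$, the derivative bounds give $|b_j^{(q)}|y^q/q!\le(CT^{-1/12})^q$. Hence, on the rectangle,
$$|b^\sharp|\le C,\qquad |\bar\partial b^\sharp|=\frac{|b_j^{(m+1)}(s)|\tau^m}{2\,m!}\le e^{-2T}\tau.$$

Apply Green's formula to $ub^\sharp e^{i\omega_k(t-t_k)}$. The vertical sides contribute zero, and the top contributes at most $C\ell Ue^{-y\omega_k}$. The area term is at most
$$C\ell Ue^{-2T}\int_0^y\tau e^{-\omega_k\tau}d\tau\le C\ell y^2Ue^{-2T}(1+\omega_k)^{-2}.$$
Taking real parts proves (B.1).

*Step 2: the singular part.* Choose the integer $q\ge0$ with $q<\nu-1\le q+1$. The derivatives of $f$ through order $q$ are uniformly bounded on the closed unit disc. Let $P$ be the polynomial of degree at most $2q+1$ matching them at $\pm1$. Its coefficients are bounded. Put $f_1=f-P$.

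For $|z|\le1$ and $s=|1-z|\le1$, the degree-$q$ Taylor remainder of $z^r$ at $1$ is at most $\min\{(rs)^{q+1},2(rs)^q\}$. The remainder of $P$ is $O(s^{q+1})$. Summing against $r^{-\nu}$ gives
$$|f_1(z)|\le Cs^{\nu-1}\log(e/s).$$
The same argument applies at $-1$.

The map $z=\tanh(t/2)$ sends $|\operatorname{Im}t|<\pi/2$ onto the disc, with $\min_\pm|1\pm z|\asymp e^{-|\operatorname{Re}t|}$. Cauchy's estimate therefore gives
$$|w^{1/2}Df_1|\le CT(1+|\operatorname{Re}t|)e^{-(\nu-1/2)|\operatorname{Re}t|},\qquad |\operatorname{Im}t|\le\frac\pi2-\frac1T.$$
Apply (B.1) to this function with $y=\pi/2-1/T$.

*Step 3: the polynomial part.* The function $w^{1/2}DP=2w^{3/2}P'(\tanh(t/2))$ is holomorphic and bounded by $Ce^{-3|\operatorname{Re}t|/2}$ on
$$\{|\operatorname{Im}t|\le\pi/2\}\cup\{|\operatorname{Re}t|\ge1\}.$$
If $|t_k|\le2\ell$ or $\omega_k\le\ell$, apply (B.1) with $y=\pi/2$. Otherwise $|t_k|\ge3\ell$, and we may take $y=T^{1/3}$. In this second case $y\omega_k\ge T^{13/12}$, so $e^{-y\omega_k}\le e^{-2T}(1+\omega_k)^{-2}$.

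Since $\nu_0\le\min(\nu,2)$, the two parts together give
$$\Big|\int w^{1/2}(Df)\chi_k\,dt\Big|\le e^{C\ell}(1+|t_k|)\Big\{e^{-\sigma_\nu(k)+\omega_k/T}+\frac{e^{-2T-(\nu_0-1/2)|t_k|}}{(1+\omega_k)^2}\Big\}.$$
The second term has the required bound because $\nu_0>1$.

For the first term, put $v=|t_k|+\omega_k$. If $v\le4T/(\nu_0-1)$, then $(1+|t_k|)e^{\omega_k/T}/\varrho_k\le e^\ell$. Otherwise,
$$\sigma_\nu(k)-\omega_k/T-|t_k|/2\ge(\nu_0-1)v\ge2T+(\nu_0-1)v/2,$$
and the last summand absorbs the polynomial factors. ∎

**Lemma B.2 (Truncation).** *For $p_0\in\mathcal P$, there is an expansion $\eta_0=\sum_\alpha\theta^*_\alpha\Phi_\alpha$ over all features, with zero coefficients on absent interactions. For $\mathcal J_*=\mathcal M\cup\bigcup_{ij\in E}\mathcal J_{ij}(\nu_2)$,*
$$\sum_{\alpha\notin\mathcal J_*}\lambda_\alpha^{1/2}|\theta_\alpha^*|\le e^{-T_++C\ell},\qquad \sum_{\alpha\notin\mathcal J_*}|\theta_\alpha^*|\big(\|\Phi_\alpha\|_\infty+\|D\Phi_\alpha\|_\infty\big)\le e^{-\delta T+C\ell}.$$

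*Proof.* The coefficients are $\sum_r\beta_{ir}a_{rk}$ and $\sum_{r,s}\gamma_{ijrs}a_{rk}a_{sk'}$. Apply Lemma B.1 with $\nu_0$ to main effects, and with $\nu_2$ to each factor of an interaction. Together with (A.5), it gives absolute uniform convergence of the expansion and of its $D$-derivative.

For an omitted feature, the minima in Lemma B.1 sum to at least $T_+$. Since $\lambda_k+\lambda_{k'}\le8\lambda_k\lambda_{k'}$ and $\sum\varrho_k\le C\ell$, the first bound follows.

After multiplication by (A.5), each minimum is replaced by a quantity at least $\min\{\delta\sigma_\nu(k),2T\}$. These quantities sum to at least $\delta T$, which proves the second bound. ∎

### B.2 Embedding the features in the model

Let $\mathcal I_-$ index the interaction features on $E$ for which
$$\omega_k,\omega_{k'}>\ell,\qquad \sigma_{\nu_2}(k)+\sigma_{\nu_2}(k')\le T_-.$$

**Lemma B.3 (An embedded cube).** *There are centered interaction functions $\Psi_\alpha$, $\alpha\in\mathcal I_-$, such that $\eta_\theta=\sum\theta_\alpha\Psi_\alpha$ satisfies, uniformly in $\theta$,*
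$$\|\eta_\theta\|^2=(1+o(1))|\theta|^2,\qquad \|D\eta_\theta\|^2=(1+o(1))\sum\lambda_\alpha\theta_\alpha^2. \tag{B.2}$$
*If $\max|\theta_\alpha|\le T/\sqrt n$, then $p_\theta\propto e^{\eta_\theta}$ belongs to $\mathcal P$ and $\|\eta_\theta\|_\infty\le e^{-\ell}$.*

*Proof.* Fix a real kernel $K$ that is a polynomial times a Gaussian, with integral one and vanishing moments of orders $1,\dots,7$. Replace $b_j$ by the entire function $b_j*K$ in $\chi_k$, obtaining $\tilde\chi_k$. Define $\psi_k$ from $\tilde\chi_k$ as in (2).

Taylor's formula gives $\|\tilde\chi_k-\chi_k\|_{\mathbb R}\le C\ell^{-8}=CT^{-6}$. For the indices in use, (A.3) then gives
$$\|\psi_k-\phi_k\|+\|D(\psi_k-\phi_k)\|\le CT^{-5}.$$
Set $\Psi_\alpha=\psi_k(x_i)\psi_{k'}(x_j)$. It differs from $\Phi_\alpha$ by $O(T^{-4})$ in both norms. There are $O(T^4)$ indices, so Cauchy–Schwarz and Lemma A.1 prove (B.2).

We next bound the Taylor coefficients $c_{rk}$ of $\psi_k$, which is holomorphic in $|z|<1$. As in singularity analysis (Flajolet and Odlyzko, 1990), we move Cauchy's contour slightly outside the disc. In the $t$ coordinate,
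$$rc_{rk}=\frac1{2\pi i}\oint\coth^r(t/2)\,D\psi_k(t)\,dt,$$
where the contour surrounds zero.

The function $D\psi_k=2\lambda_k^{1/2}\cosh(t/2)\tilde\chi_k$ is entire and decays faster than any exponential in each horizontal strip. The only pole of the integrand in $|\operatorname{Im}t|<2\pi$ is zero. We may therefore move the contour to $\operatorname{Im}t=\pm y$, with $y=\pi/2+1/T$.

Put $\epsilon=\sin(1/T)$. On these lines,
$$\Big|\coth\frac{s\pm iy}2\Big|^r=\Big(\frac{\cosh s-\epsilon}{\cosh s+\epsilon}\Big)^{r/2}\le e^{-r\epsilon/\cosh s}\le C\Big(\frac{Te^{|s|}}r\Big)^{\nu_2-1}.$$
The cosine in $\tilde\chi_k$ is at most $Ce^{\pi\omega_k/2}$ in modulus there, since $\omega_k\le T$. With $a=\nu_2-1/2$, the convolution satisfies
$$\int e^{a|s|}|(b_j*K)(s\pm iy)|\,ds\le\int e^{a|s|}|b_j(s)|\,ds\int e^{a|s|}|K(s\pm iy)|\,ds\le e^{a|t_k|+C\ell}.$$
It follows that
$$|c_{rk}|\le r^{-\nu_2}e^{\sigma_{\nu_2}(k)+C\ell},\qquad \psi_k=\sum_{r\ge1}c_{rk}L_r.$$

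On the stated cube, each interaction coefficient of $\eta_\theta$ is thus at most
$$CT^5e^{-T+T_-+C\ell}(rs)^{-\nu_2}\le e^{-2\ell}(rs)^{-\nu_2}.$$
Both remaining assertions follow. ∎

## Appendix C. Proof of Theorem 1

Let $\tau=T/\sqrt n$. Give the coordinates of $\theta$ independent priors with density $\tau^{-1}\cos^2\{\pi\theta_\alpha/(2\tau)\}$ on $[-\tau,\tau]$. By Lemma B.3, $p_\theta\in\mathcal P$ and $p_\theta=1+o(1)$ uniformly. In particular, $\operatorname{Var}_\theta\Psi_\alpha=1+o(1)$.

The van Trees inequality (Gill and Levit, 1995) states that, for a smooth real function $m(\theta)$ and any statistic $\hat m$,
$$\mathbb E\{\hat m-m(\theta)\}^2\ge\frac{(\mathbb E\,\partial_\alpha m)^2}{n\,\mathbb E\operatorname{Var}_\theta\Psi_\alpha+\pi^2/\tau^2}. \tag{C.1}$$
Expectations here include the prior. The denominator is $(1+o(1))n$.

*Hellinger loss.* Take $m_\alpha=2\langle\sqrt{p_\theta},\Psi_\alpha\rangle$ and $\hat m_\alpha=2\langle\sqrt{\tilde p},\Psi_\alpha\rangle$. Then
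$$\partial_\alpha m_\alpha=\langle\sqrt{p_\theta}(\Psi_\alpha-\mathbb E_\theta\Psi_\alpha),\Psi_\alpha\rangle=1+o(1).$$
By (B.2), $\sum_\alpha(\hat m_\alpha-m_\alpha)^2\le(4+o(1))H^2(p_\theta,\tilde p)$. Sum (C.1) and use $|\mathcal I_-|\sim N_n$.

*KL loss.* The Bayes estimator is the posterior mean density $\bar p$, which is uniformly $1+o(1)$. Hence $\mathrm{KL}(p_\theta\|\bar p)=(2+o(1))H^2(p_\theta,\bar p)$. Apply the Hellinger bound to $\bar p$.

*Fisher loss.* By (A.2), the loss is at least $(1-o(1))\|D\eta_\theta-D\log\tilde p\|^2$. We may assume that this is finite. Project $D\log\tilde p$ onto the span of the $D\Psi_\alpha$, with coefficients $\tilde\theta_\alpha$. By (B.2), the loss is at least
$$(1-o(1))\sum\lambda_\alpha(\tilde\theta_\alpha-\theta_\alpha)^2.$$
Apply (C.1) with $m=\theta_\alpha$, and use $\sum_{\mathcal I_-}\lambda_\alpha\sim S_n$. ∎

For Remark 1, use the orthonormal trigonometric products $2L_r\otimes L_s$ on one pair, with $rs\le R=(B\sqrt n/2)^{1/\nu_2}$, and take $\tau=n^{-1/2}$. This cube lies in the trigonometric class and has dimension of order $R\log R$. Its potentials are $O(\tau R\log R)=o(1)$ uniformly. The Hellinger argument gives the lower bound $cR\log R/n$, and $\mathrm{KL}\ge H^2$.

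## Appendix D. Proofs of Proposition 1 and Theorem 2

### D.1 Covariance and trace bounds

By (A.1) and Lemma A.1, $M\asymp I$ and $\Gamma\asymp\Lambda$ as quadratic forms, and
$$\mathbb E_0\{c^\top(\zeta-\Lambda\Phi)\}^2\le Cc^\top\Lambda c. \tag{D.1}$$
Integration by parts gives
$$\mathbb E_0\zeta=0,\qquad \mathbb E_0\zeta\Phi^\top=\Gamma. \tag{D.2}$$

*Proof of Proposition 1.* Restrict all matrices to $\mathcal J$ and omit the subscript. Regress $\zeta$ on $\Phi-\mathbb E_0\Phi$. By (D.2),
$$\operatorname{Cov}_0\zeta=\Gamma M^{-1}\Gamma+Z,$$
where $Z\succeq0$ is the residual covariance. Least squares does at least as well as the predictor $\Lambda\Phi$. Thus (D.1) gives $Z\preceq C\Gamma$. Multiply on both sides by $\Gamma^{-1}$ and use $\Gamma^{-1}\preceq C\Lambda^{-1}$. ∎

In particular, $\Sigma^{\mathcal J}\preceq CI$. Let $\Gamma^g$ be the population derivative Gram matrix for the weight $g$. We claim that, uniformly in $\mathcal J$,
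$$\operatorname{tr}(M_{\mathcal J}\Sigma^{\mathcal J})=|\mathcal J|+o(T^4),\qquad \operatorname{tr}(\Gamma^g_{\mathcal J}\Sigma^{\mathcal J})=\sum_{\mathcal J}\lambda_\alpha+o(T^6). \tag{D.3}$$
The first relation follows from Proposition 1 and Lemma A.2.

For the second, again omit $\mathcal J$. Equations (D.1) and (D.2) give
$$(\Gamma M^{-1})_{\alpha\alpha}=\lambda_\alpha+\operatorname{Cov}_0\{\zeta_\alpha-\lambda_\alpha\Phi_\alpha,(M^{-1}\Phi)_\alpha\}=\lambda_\alpha+O(\lambda_\alpha^{1/2}).$$
Proposition 1 therefore yields $\operatorname{tr}(\Gamma\Sigma)=\sum\lambda_\alpha+O(T^5)$.

By (A.2), $\Gamma^g-\Gamma\succeq0$. Since $\kappa-1$ is integrable and $\chi_k^2\le2/\ell$, its diagonal entries are at most $C\lambda_\alpha/\ell$. Hence $\operatorname{tr}\{(\Gamma^g-\Gamma)\Sigma\}=O(T^6/\ell)$, which proves (D.3).

### D.2 Simultaneous empirical bounds

From now on, $\theta^*$ is the coefficient vector restricted to $\mathcal I$. Put
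$$r=\eta_0-\Phi^\top\theta^*,\qquad \xi^{\mathcal J}=\Gamma_{\mathcal J}^{-1}P_n\zeta_{\mathcal J}.$$

**Lemma D.1 (Linearization).** *There is an event $\mathcal H$ of probability at least $1-n^{-2}$ on which, for every $\mathcal J\subseteq\mathcal I$,*
$$|\xi^{\mathcal J}|\le T^5n^{-1/2},\qquad |\hat\theta^{\mathcal J}-\theta^*-\xi^{\mathcal J}|\le C|\theta^*_{\mathcal I\setminus\mathcal J}|+e^{-\ell}n^{-1/2}.$$
*The same bounds hold on $\mathcal H$ for each half-sample.*

*Proof.* Let $U=n^{(1-\delta)/2+o(1)}$ be the envelope in (A.6). Lemmas A.1 and B.2 give the following bounds.

| Variable | Absolute bound | Variance bound |
|---|---|---|
| $D\Phi_\alpha\cdot D\Phi_\beta$ | $U^2$ | $CT^2U^2$ |
| $\zeta_\alpha$ | $CU$ | $CT^4$ |
| $D\Phi_\alpha\cdot Dr$ | $U$ | $n^{-\delta+o(1)}$ |

The last variable has mean at most $e^{-T_++C\ell}$ in modulus. Bernstein's inequality and a union bound over $O(T^8)$ variables give, with the required probability,
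$$\|\widehat\Gamma-\Gamma\|_{\rm op}\le n^{-\delta/3},\qquad |P_n\zeta|\le CT^{9/2}n^{-1/2},\qquad |P_n(D\Phi\cdot Dr)|\le e^{-2\ell}n^{-1/2}$$
for the full sample and both halves. All principal submatrices of $\widehat\Gamma$ then have bounded inverses.

With $\mathcal K=\mathcal I\setminus\mathcal J$, the normal equations read
$$\hat\theta^{\mathcal J}-\theta^*_{\mathcal J}=\widehat\Gamma_{\mathcal J}^{-1}\{P_n\zeta_{\mathcal J}+P_n(D\Phi_{\mathcal J}\cdot Dr)+\widehat\Gamma_{\mathcal{JK}}\theta^*_{\mathcal K}\}.$$
The first two terms sum to $\xi^{\mathcal J}+o(e^{-\ell}n^{-1/2})$. For the third, (D.2) gives
$$\Gamma_{\mathcal J}^{-1}\Gamma_{\mathcal{JK}}\theta^*_{\mathcal K}=\mathbb E_0\big[(\Gamma_{\mathcal J}^{-1}\zeta_{\mathcal J})(\Phi_{\mathcal K}^\top\theta^*_{\mathcal K})\big].$$
Its norm is at most $C|\theta^*_{\mathcal K}|$, because $\Sigma^{\mathcal J}\preceq CI$. Replacing $\Gamma$ by $\widehat\Gamma$ adds at most $CT^2n^{-\delta/3}|\theta^*_{\mathcal K}|$. ∎

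**Lemma D.2 (The selection statistic).** *For each deterministic $\mathcal K\subseteq\mathcal I$, there is a random variable $0\le Y_{\mathcal K}\le CT^{10}/n$ with $\mathbb EY_{\mathcal K}\le CT^2/n$ such that, on $\mathcal H$,*
$$\big|W(\mathcal K)-|\theta^*_{\mathcal K}|^2\big|\le\tfrac12|\theta^*_{\mathcal K}|^2+Y_{\mathcal K}.$$

*Proof.* Put $\varepsilon_a=(\hat\theta^{(a)}-\theta^*)_{\mathcal K}$. Let $u=\theta^*_{\mathcal K}/|\theta^*_{\mathcal K}|$, with $u=0$ if the denominator vanishes. The inequality holds with
$$Y_{\mathcal K}=\big[\tfrac12\{u^\top(\varepsilon_1+\varepsilon_2)\}^2+|\varepsilon_1^\top\varepsilon_2|\big]1_{\mathcal H}.$$
Lemma D.1 gives the absolute bound. It also shows that, up to errors $e^{-\ell}n^{-1/2}$ on $\mathcal H$, the $\varepsilon_a$ equal independent centered vectors with covariance at most $CI/n$. The inner product of those vectors has second moment at most $CT^4/n^2$. The expectation bound follows. ∎

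### D.3 Proof of Theorem 2

*Selection.* Let $\nu'$ be the largest grid point not exceeding $\nu_2$, so that $\nu'\to\nu_2$. Put $\mathcal J'=\mathcal M\cup\bigcup_{ij\in E}\mathcal J_{ij}(\nu')$.

Consider (3) at $\nu'$ for pairs in $E$, and at $\infty$ for the others. By Lemma B.2, the tested coefficients have squared norm at most $1/n$. Lemma D.2 and Markov's inequality give
$$\mathbb P(\widehat{\mathcal J}\subseteq\mathcal J')\ge1-C/T. \tag{D.4}$$
On $\mathcal H$, the selection rule also gives
$$|\theta^*_{\mathcal I\setminus\widehat{\mathcal J}}|^2\le C\Big(T^3/n+\sum_{\mathcal K}Y_{\mathcal K}\Big),$$
where the sum runs over the $O(\log^2T)$ tested sets. The right side is at most $T^{11}/n$ and has expectation $O(T^3/n)$.

*Reduction to quadratic losses.* By Lemma D.1, the coefficient error is at most $T^6/\sqrt n$ on $\mathcal H$. Equation (A.6) and Lemma B.2 then show that the fitted potential converges uniformly to $\eta_0$ on this event. In particular, it is not replaced by zero. Taylor expansion gives
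$$\mathrm{KL}(p_0\|\hat p)=(\tfrac12+o(1))\operatorname{Var}_0(\hat\eta-\eta_0),\qquad H^2(p_0,\hat p)=(\tfrac14+o(1))\operatorname{Var}_0(\hat\eta-\eta_0).$$

Write $\hat\eta-\eta_0=\Phi^\top\xi^{\widehat{\mathcal J}}+v$. The preceding bounds yield
$$\mathbb E(\|v\|^21_{\mathcal H})=O(T^3/n),\qquad \mathbb E(\|Dv\|^21_{\mathcal H})=O(T^5/n).$$
These are $o(N_n/n)$ and $o(S_n/n)$, respectively. By Minkowski's inequality, $v$ does not affect the leading terms.

Off $\mathcal H$, the bound $\|\hat\eta\|_\infty\le T$ and Lemma A.1 make every loss $O(T^4)$. This event therefore contributes $o(1/n)$.

*The stochastic term.* Take $A=M$ or $A=T^{-2}\Gamma^g$, so that $0\preceq A\preceq CI$. Put $Q_{\mathcal J}=n(\xi^{\mathcal J})^\top A\xi^{\mathcal J}$ and $z=\Gamma_{\mathcal J}^{-1}\zeta_{\mathcal J}$. Expanding the quadratic form in independent observations and using (A.6),
$$\operatorname{Var}Q_{\mathcal J}\le2\operatorname{tr}\{(A_{\mathcal J}\Sigma^{\mathcal J})^2\}+Cn^{-1}\mathbb E_0|z|^4\le CT^4.$$

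Because $p$ is fixed, $\widehat{\mathcal J}$ has only $T^{o(1)}$ possible values. Over these values,
$$\mathbb E\max_{\mathcal J}|Q_{\mathcal J}-\mathbb EQ_{\mathcal J}|\le T^{2+o(1)}=o(T^4).$$
The leading terms in (D.3) increase with $\mathcal J$, and $\mathbb EQ_{\mathcal J}=O(T^4)$ uniformly. Thus (D.4) and Lemma A.2 bound $\mathbb EQ_{\widehat{\mathcal J}}$ by $(1+o(1))N_n$ for the first choice of $A$, and by $(1+o(1))T^{-2}S_n$ for the second.

This proves the upper bounds. Theorem 1 gives the reverse inequalities. ∎

## Appendix E. Proof of Theorem 3

Write $\nu=\nu_\star$, and put
$$\|v\|_g^2=\int\sum_ig(x_i)(\partial_iv)^2d\mu,\qquad \mathcal Bv=\sum_i\partial_i\{g(x_i)\partial_iv\}.$$
We use two results from the supplement of Fan et al. (2026), in its section on unrestricted density estimation.

- **(F1)** Under the assumptions of Theorem 3, the empirical and population derivative Gram matrices on $V_d$ satisfy $\Gamma_d/2\preceq\widehat\Gamma_d\preceq3\Gamma_d/2$, with failure probability at most $Cd^2e^{-cn/d^4}$.
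- **(F2)** For $v\in V_d$, $\|\mathcal Bv\|\le Cd\|v\|_g$ and $\|\mathcal Bv\|_\infty\le Cd^3\|v\|_g$. These are their residual-variance and pointwise residual bounds at the uniform density.

**Approximation.** The operator $\mathcal G=-(1-x^2)\partial^2+6x\partial$ is symmetric for the weight $(1-x^2)^2$. Its degree-$m$ polynomial eigenfunction has eigenvalue $m(m+5)$.

For $s=r-1-2m\ge0$, put $h_m=r^mx^s(1-x^2)^m$. Direct differentiation gives
$$\mathcal Gh_m=-\frac{s(s-1)}r h_{m+1}+(4ms+2m+6s)h_m-4m(m+2)r\,h_{m-1},$$
where undefined terms have coefficient zero. A beta integral bounds the weighted norm of $h_m$ by $C_mr^{-3/2}$. Hence $\mathcal G^Kx^{r-1}$ has weighted norm at most $C_Kr^{K-3/2}$.

Project $rx^{r-1}$ onto polynomials of degree below $d$, integrate, and center. The resulting polynomial $\tilde L_r$ satisfies
$$\epsilon_r:=\|L_r-\tilde L_r\|_g\le Cr^{-1/2}\min\{1,(r/d^2)^K\}.$$
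For a fixed integer $K\ge\nu$, we have $\sum_rr^{-\nu}\epsilon_r\le Cd^{1-2\nu}$. By (A.3), replacing both factors of $L_r\otimes L_s$ costs at most $C(\epsilon_r+\epsilon_s)$. Thus some $v^*\in V_d$ satisfies $\|\eta_0-v^*\|_g\le Cd^{1-2\nu}$.

**Upper bound.** Let $\hat v$ be the fitted potential. On the event in (F1), for $v\in V_d$, the empirical derivative inner product of $\hat v-v^*$ with $v$ equals
$$-P_n\Big\{\mathcal Bv+\sum_ig\,\partial_iv\,\partial_i\eta_0\Big\}+P_n\sum_ig\,\partial_iv\,\partial_i(\eta_0-v^*).$$
The first functional is centered. By (F2) and (A.1), its variance is at most $Cd^2\|v\|_g^2/n$. Since $\dim V_d=O(d^2)$, its squared dual norm has mean $O(d^4/n)$.

Cauchy–Schwarz and Markov's inequality bound the squared dual norm of the second functional by $O_p(d^{2-4\nu})$. Now apply (F1).

**Variance lower bound.** Take $p_0=1$. Choose a basis $v_a$ of $V_d$ that is orthonormal in $L_2(\mu)$ and orthogonal for $\|\cdot\|_g$. Set
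$$Q=\sum_a\frac{(P_n\mathcal Bv_a)^2}{\|v_a\|_g^2}.$$
Since $\|v_a\|_g^2=-\langle\mathcal Bv_a,v_a\rangle\le\|\mathcal Bv_a\|$, we have $n\mathbb EQ\ge\sum_a\|v_a\|_g^2$.

This trace can be evaluated in the normalized Legendre product basis. The Legendre identity
$$(1-x^2)\mathsf P_r'=\frac{r(r+1)}{2r+1}(\mathsf P_{r-1}-\mathsf P_{r+1})$$
gives $\|\mathsf P_r\|_g\ge cr\|\mathsf P_r\|$. Therefore $\mathbb EQ\ge cd^4/n$.

By (F2) and independence,
$$\mathbb EQ^2\le3(\mathbb EQ)^2+Cd^6n^{-2}\mathbb EQ\le C(\mathbb EQ)^2.$$
The Paley–Zygmund inequality gives $\mathbb P(Q\ge cd^4/n)\ge c$. On the event in (F1), $J_g\ge4Q/9$.

**Bias lower bound.** Let $f=R^{-\nu}\sum_{R<r\le2R}L_r$, and put $F=(1-x)f'$ on $[0,1]$. Then $\int_0^1|F|\le R^{-\nu}$. Also, $F\ge R^{1-\nu}/16$ when $1/(4R)\le1-x\le1/(2R)$, so $\int_0^1F^2\ge cR^{1-2\nu}$.

A polynomial of degree at most $d$ with unit $L_2[0,1]$ norm is bounded by $d+1$, by its Legendre expansion. The squared distance from $F$ to polynomials of degree at most $d$ is therefore at least
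$$cR^{1-2\nu}-(d+1)^2R^{-2\nu}.$$
Take $R=K_0d^2$, with $K_0$ a large fixed integer. The distance squared is then at least $cd^{2-4\nu}$.

If $\nu=\nu_1$, choose $\eta_0=B2^{-\nu}f(x_1)$. Otherwise choose $\eta_0=B2^{-\nu}f(x_1)x_2$. The corresponding density lies in $\mathcal P$. For every $v\in V_d$, the function $(1-x_1)\partial_1v$ has degree at most $d$ in $x_1$. Integrating the distance bound over the other coordinates gives $J_g\ge cd^{2-4\nu}$ on every sample.

For each $n$, use the larger of the two lower bounds. ∎

## Appendix F. Proof of Theorem 4

**Sufficiency.** Let $\mathcal K=\mathcal J_{ij}(\nu_0)$. For an absent edge, $\theta^*_{\mathcal K}=0$. For a present edge, Lemmas A.1 and B.2 give $|\theta^*_{\mathcal K}|\ge(1-o(1))\rho_n$.

By Lemma D.2, the pair is classified correctly on $\mathcal H\cap\{Y_{\mathcal K}\le\rho_n^2/5\}$. The total error probability is at most $n^{-2}+CT^2/(n\rho_n^2)$, which tends to zero.

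**Necessity.** Work along a subsequence on which $\rho_n\le KT/\sqrt n$, with $K$ fixed. Constants may now depend on $K$. Apply Lemma B.3 to a single pair, giving $N\asymp T^4$ coordinates. Draw them independently and uniformly from $\{-\tau,\tau\}$, where $\tau=2KT/\sqrt{nN}$.

Every resulting $p_\theta$ lies in $\mathcal P_{\rho_n}$ and has exactly one edge. The uniform density also lies in this class and has none.

Let $G$ be the Gram matrix of the $\Psi_\alpha$, so that $\|G\|_{\rm op}\le2$. Since $\|p_\theta-1-\eta_\theta\|\le Ce^{-\ell}\|\eta_\theta\|$, we have uniformly
$$\int p_\theta p_{\theta'}\,d\mu=1+\theta^\top G\theta'+o(1/n).$$
Use the usual second-moment argument (Ingster and Suslina, 2003). The likelihood ratio $Z$ of the mixture against the uniform law satisfies
$$\mathbb E_\mu Z^2\le\mathbb E_{\theta,\theta'}\exp\{n\theta^\top G\theta'+o(1)\}\le\exp\{2n^2\tau^4N+o(1)\}\le C.$$
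The second inequality follows by averaging over $\theta$ and using $\cosh u\le e^{u^2/2}$.

If a selector has maximal error probability $\varepsilon$, Cauchy–Schwarz applied to $\{\widehat E\ne\varnothing\}$ gives $1-\varepsilon\le\sqrt{C\varepsilon}$. Hence $\varepsilon$ is bounded away from zero along the subsequence. ∎
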